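# An Exact Criterion for the Existence of Observers of Single-Outbreak Epidemic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observer designs for epidemic models rest on sufficient conditions, and the available observability results are mostly local, generic, or specific to one model. This paper gives a necessary and sufficient condition for the existence of an observer. It covers mass-action models with constant parameters and without births, vaccination, or loss of immunity, in which each susceptible class can be infected by some class. The network, the disease stages, and the linear sensors are arbitrary, and convergence is required along every outbreak that reaches all classes. The condition is a finite family of linear feasibility tests. When it holds, a finite-dimensional observer recovers the susceptible populations exactly after any positive time. Deciding the condition is coNP-complete, although it takes a simple form in several standard cases. These results follow from a description of all pairs of outbreaks with equal outputs. The main step is to prove that the distinct normalized susceptible curves of an outbreak satisfy no nontrivial linear differential relation with constant coefficients.

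## I. Introduction

The future of an epidemic depends on how many people remain susceptible in each part of the population. Surveillance seldom reports these numbers. It reports cases, hospital occupancy, or deaths, often summed over many groups. An observer must recover the hidden state from such signals.

Niazi and Johansson [1] posed this problem for detectable epidemic models. They obtained observers when certain linear matrix inequalities (LMIs) are feasible, and later considered networked SIR models [2]. Their work leaves two questions unanswered: which epidemic models are detectable from given sensors, and does every such model have an observer? Rank conditions and structural tests [5]–[9] do not settle these questions in general, because a global observer must separate all pairs of outbreaks with different outcomes.

In this paper, we answer both questions for mass-action models with constant parameters and without births, vaccination, or loss of immunity. Outputs are linear in the compartments and incidences, and an outbreak is required to reach every susceptible class. We determine exactly when two outbreaks, possibly of different models, have the same output (Theorem 6). Assuming that each class can be infected by some class, we then prove that observer existence, detectability, and an explicit colouring condition are equivalent (Theorem 7). Neither theorem makes a genericity assumption on the parameters or the initial state. The condition is coNP-complete (Theorem 8), so no polynomial-time criterion can be exact unless P = NP. Nevertheless, one sensor suffices in several common settings (Corollary 7.2).

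Inequalities are entrywise, $\mathbf 1$ is the vector of ones, $B_i$ is row $i$ of $B$, and $D=d/dt$. Section II introduces the models, Section III states the problem, and Section IV discusses earlier techniques. Section V proves the independence theorem on which the rest depends. Section VI derives the criterion and the observer. Sections VII and VIII contain examples and conclusions.

## II. Motivation and Challenges

### A. Models of a single outbreak

We consider models of the type studied in [3]:

$$
\begin{aligned}
\dot s&=-u,\qquad \dot x=Ax+Gu,\qquad u=\operatorname{diag}(s)Bx,\\
y&=Cx+C_s s+C_u u .
\end{aligned}\tag{1}
$$

Here $s\in\mathbb R^m$ lists the susceptible classes, $x\in\mathbb R^n$ the infected compartments, and $u$ the incidences. The matrix $A$ is Metzler and Hurwitz, $G,B\ge0$, and the output matrices are arbitrary. Removed compartments are omitted, since their total follows from conservation of the population.

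This class contains SIR, SEIR, SIDARTHE [4], and their networked and age-structured versions. Networked SIR has $G=I$ and $A=-\operatorname{diag}(\gamma_1,\dots,\gamma_m)$. A reporting delay can be modeled by a chain of noninfectious compartments.

An **outbreak** is a solution with $s(0)>0$, $x(0)\ge0$, and $u_i\not\equiv0$ for every $i$. Solutions are analytic, so forward time shifts of outbreaks are outbreaks. Likewise, two outputs that agree on an interval agree for all $t\ge0$.

We will use the transfer matrices

$$
K(\lambda)=B(\lambda I-A)^{-1}G,\qquad
H(\lambda)=C(\lambda I-A)^{-1}G-\frac{C_s}{\lambda}+C_u .
$$

Each $K_{ij}$ is the Laplace transform of a nonnegative function. It is nonzero precisely when cases in class $j$ can infect class $i$. We call $K$ *irreducible* if the resulting digraph is strongly connected.

### B. Challenges in state estimation

Every point $(s,0)$ is an equilibrium with output $C_s s$. A design whose guarantee includes these points therefore needs $\operatorname{rank}C_s=m$, and hence at least $m$ sensors. Restricting attention to outbreaks removes this obstruction. However, every outbreak approaches such an equilibrium, so the state has to be inferred from the transient.

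**Lemma 1.** Every outbreak converges to a point $(s_\infty,0)$ with $s_\infty>0$. All complex-valued solutions starting sufficiently near that point remain near it and converge to equilibria.

*Proof.* Put $w=x+Gs\ge0$, so that $\dot w=Ax$. Since $-A^{-1}\ge0$, we have $\int_0^t x\le -A^{-1}w(0)$. Hence $s$ decreases to some $s_\infty>0$, $u$ is integrable, and $x\to0$.

Let $J=A+G\operatorname{diag}(s_\infty)B$ and $\mathcal S=\{k:x_k\not\equiv0\}$. If $k\notin\mathcal S$, positivity and $\dot x_k=0$ give $G_k=0$ and $A_{kl}=0$ for $l\in\mathcal S$. Thus $J$ is block triangular, and its block outside $\mathcal S$ is a Hurwitz block of $A$. Choose $t_0$ with $x_{\mathcal S}(t_0)>0$. From $\dot x\ge Jx$,

$$0\le e^{J_{\mathcal S\mathcal S}t}x_{\mathcal S}(t_0)\le x_{\mathcal S}(t_0+t)\to0 .$$

Therefore $J$ is Hurwitz.

The quantities $c_i=s_i\exp(B_iA^{-1}w)$ are constant along all solutions. In the coordinates $(w,c)$, the Jacobian of the $w$-equation at the limit is $AJA^{-1}$. The last assertion follows because exponential stability persists under small changes of the parameter $c$. ∎

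## III. Problem Statement

Write $\xi=(s,x)$. Model (1) is *detectable* if any two outbreaks with the same output satisfy $\xi(t)-\tilde\xi(t)\to0$. It is *observable* if they must coincide. An *observer* is a system

$$\dot z=\phi(z,y,t),\qquad \hat\xi=\psi(z,y,t),$$

with a prescribed initial state and unique solutions, such that $\hat\xi(t)-\xi(t)\to0$ along every outbreak.

Our aim is to determine from the matrices in (1) whether an observer exists, and to construct one when it does.

## IV. Existing Techniques

### A. Observer designs

The LMI conditions of [1], [2] are sufficient conditions, and the network example in [2] has a sensor at every node. Extended Kalman filters, recently analyzed in [9], give local guarantees. Kazantzis–Kravaris–Luenberger observers [10] apply widely but assume distinguishability. Our filter bank is of this kind, and its dimension comes from the counting argument of [10], [11]. What is new here is the exact determination of distinguishability.

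### B. Observability analysis

Many individual compartmental models are analyzed in [5], [6]. For networks, [7] gives a sufficient condition for local observability of a discrete-time model, and [8] gives structural conditions. Symmetry is a known obstruction to observability [13], and the colourings used below are a state-dependent version of the balanced colourings of [12]. We prove that they account for every ambiguity in the susceptible populations.

### C. Independence of solutions

Albertini and Sontag [14] derive the identifiability of neural networks from an independence property of the activation function. Their systems have inputs, whereas we need independence along one autonomous trajectory. Duan and Nagloo [16] prove algebraic independence results for planar Lotka–Volterra systems. The argument with differential forms in Lemma 3 is due to Ax [15].

## V. Independence of Epidemic Curves

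**Theorem 2.** Let $q_1,\dots,q_k$ be the distinct functions among $s_i(t)/s_i(0)$ in an outbreak of (1). If complex polynomials $P_c$ satisfy $\sum_cP_c(D)q_c\equiv0$, then every $P_c$ is zero.

Recovery is essential here. In the SI model $\dot s_1=-s_1(1-s_1)$, a second class with twice the force of infection can have $s_2=s_1^2$. Then $(D+1)s_1=s_2$.

The proof has three parts. We first turn a differential relation into a linear one. We then show that the Zariski closure of the trajectory contains points where $s$ stays fixed while a force of infection tends to infinity. Near such points the susceptible curves vary too quickly for the relation to hold.

### A. Reduction to a linear relation

Suppose that a nontrivial relation exists. Replace each set of classes sharing a curve $q_c$ by one class. Give it the column $\sum_i s_i(0)Ge_i$, summed over the set, and the row $B_i$ of any member. Then $(q,x)$ is an outbreak of a model of the form (1). We may therefore assume that the $s_i$ are pairwise nonproportional and that $\sum_iP_i(D)s_i=0$.

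After applying $D+1$ if necessary, let $d=\max_i\deg P_i\ge1$. Write the relation as

$$\sum_{l=0}^d(D+1)^{d-l}p^{(l)}s=0$$

with constant row vectors $p^{(l)}$. Set $p=p^{(0)}$, and number the classes so that $p_1\neq0$. Define $\zeta_1=ps$ and $\zeta_{l+1}=(D+1)\zeta_l+p^{(l)}s$. Then $\zeta_{d+1}=0$, so $(\zeta_1,\dots,\zeta_d)$ solves a stable linear system driven by $s$.

Consequently, $w=(x+Gs,\zeta_1,\dots,\zeta_d)\in\mathbb C^\nu$ satisfies

$$\dot w=Mw+Ns,\qquad \dot s_i=s_iL_i(Mw+Ns),\tag{2}$$

where $M$ is Hurwitz and $L=[-BA^{-1}\ \ 0]$. Along the trajectory,

$$ps=\ell w,\tag{3}$$

where the row vector $\ell$ selects $\zeta_1$. The convergence statements of Lemma 1 also hold for (2).

### B. The Zariski closure of an outbreak

Let $Z\subset\mathbb C^\nu\times(\mathbb C^*)^m$ be the Zariski closure of the trajectory. By analyticity, $Z$ is irreducible. Its ideal is preserved by the derivation $D$ defined by (2), so $Z$ is invariant under the flow. Its function field $\mathbb C(Z)$ embeds in the meromorphic functions of $t$. In particular, $Df=0$ implies $f\in\mathbb C$.

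Let $\Lambda$ be the group of $a\in\mathbb Z^m$ for which the monomial $s(t)^a$ is constant. The quotient $\mathbb Z^m/\Lambda$ is torsion-free, say of rank $r$. Hence

$$\mathbb T=\{\sigma\in(\mathbb C^*)^m:\sigma^a=s(0)^a\text{ for all }a\in\Lambda\}$$

is an irreducible torus coset of dimension $r$, and $Z\subset\mathbb C^\nu\times\mathbb T$.

**Lemma 3.** For every $\sigma\in\mathbb T$, the equilibrium $(-M^{-1}N\sigma,\sigma)$ belongs to $Z$.

*Proof.* Let $a_1,\dots,a_r$ represent a basis of $\mathbb Z^m/\Lambda$. The functions $\Phi_k=s^{a_k}\exp(-a_k^{\mathsf T}Lw)$ are first integrals of (2). Thus the rational forms

$$\omega_k=\frac{d\Phi_k}{\Phi_k}=\frac{d(s^{a_k})}{s^{a_k}}-d(a_k^{\mathsf T}Lw)$$

on $Z$ have zero Lie derivative along $D$.

Suppose that they are linearly dependent over $\mathbb C(Z)$. Take a shortest relation $\sum b_k\omega_k=0$, with one coefficient equal to one. Its Lie derivative is a shorter relation, so all $b_k$ are constant. Then $\sum b_k\,d(s^{a_k})/s^{a_k}$ is the differential of a rational function. Taking residues on a smooth projective model of $Z$ gives

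$$\sum_k b_k\operatorname{ord}_Y(s^{a_k})=0$$

for every prime divisor $Y$. These equations have integer coefficients, so they have a nonzero integer solution. The corresponding monomial has neither zeros nor poles and is therefore constant. This contradicts the choice of the $a_k$.

It follows that $\Phi=(\Phi_1,\dots,\Phi_r)$ is a submersion on a dense open subset of the smooth locus of $Z$. So $\Phi(Z\cap U)$ has nonempty interior for every neighborhood $U$ of the limit of the outbreak.

For small $U$, solutions starting in $Z\cap U$ converge to equilibria in $Z$, and they preserve $\Phi$. The algebraic set of equilibria in $Z$ therefore has dimension at least $r$. It lies in the irreducible $r$-dimensional set $\{(-M^{-1}N\sigma,\sigma):\sigma\in\mathbb T\}$, so the two sets are equal. ∎

Write $\mathcal O=\mathbb C[[\varepsilon]]$ and $F=\mathbb C((\varepsilon))$.

**Lemma 4.** There exist $\sigma\in\mathbb T$ and $w_0\in F^\nu$ such that:

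1. $(w_0,\sigma)$ satisfies the equations of $Z$;
2. $L_1Mw_0$ has a pole of order at least two;
3. $\sum_{j\in\mathcal J}p_j\sigma_j\ne0$ for every index set $\mathcal J$ containing $1$.

*Proof.* The function $f=L_1(Mw+Ns)=\dot s_1/s_1$ is not identically zero on $Z$. By Lemma 3, the closure of the image of $(s,f):Z\to\mathbb T\times\mathbb C$ strictly contains $\mathbb T\times\{0\}$. Being irreducible, it equals $\mathbb T\times\mathbb C$. Thus, for generic $\sigma$, the function $f$ takes infinitely many values on the fiber $Z\cap\{s=\sigma\}$.

Since the $s_j$ are pairwise nonproportional, the coordinates $\sigma_j$ are multiples of distinct characters of the torus underlying $\mathbb T$. They are therefore linearly independent, and a generic $\sigma$ also satisfies item 3.

Choose an irreducible curve in such a fiber on which $f$ is nonconstant. On its smooth completion, $f$ has a pole. Expand $w$ at that point and substitute $\varepsilon^2$ for the local parameter. This gives $w_0$. ∎

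### C. Proof of Theorem 2

*Step 1: Coordinates around a linear trajectory.* The ring $(F\otimes_{\mathbb C}\mathbb C[Z])[\tau]$ is a domain, because $\mathbb C$ is algebraically closed. Its fraction field $\mathcal F$ has transcendence degree $n_Z=\dim Z+1$ over $F$. Let $X$ be the $F$-linear derivation of $\mathcal F$ with $X\tau=1$ and $X=\varepsilon D$ on $\mathbb C[Z]$.

Choose $n_0$ with $\varepsilon^{n_0}w_0\in\mathcal O^\nu$, and put

$$
g(\tau)=\sum_{k=0}^{n_0}\frac{(\varepsilon\tau M)^k}{k!}w_0,\qquad
\eta=\frac{w-g(\tau)}{\varepsilon},\qquad
\alpha_j(\tau)=\varepsilon L_jMg(\tau).
$$

Let $R=\mathcal O[\tau,\eta,s^{\pm1}]\subset\mathcal F$. Since $\varepsilon Mg-g'\in\varepsilon\mathcal O[\tau]^\nu$, equation (2) gives

$$
X\eta=\frac{\varepsilon Mg-g'}{\varepsilon}+\varepsilon M\eta+Ns\in R^\nu,
\qquad
\frac{Xs_j}{s_j}\in\alpha_j(\tau)+R.\tag{4}
$$

By Lemma 4, $\alpha_1(0)\notin\mathcal O$.

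*Step 2: Series expansions.* Evaluation at $(\tau,w,s)=(0,w_0,\sigma)$ maps $R$ into $\mathcal O$. Setting $\varepsilon=0$ afterwards gives a homomorphism $R\to\mathbb C$; let $\mathfrak m$ be its kernel. Choose a prime $\mathfrak p\subset\mathfrak m$ minimal over $\varepsilon R$. It has height one by Krull's principal ideal theorem. The dimension formula for finitely generated domains over a discrete valuation ring [17, Theorem 15.6] gives

$$\operatorname{trdeg}_{\mathbb C}(R/\mathfrak p)=\operatorname{trdeg}_F\mathcal F=n_Z .$$

From $\tau$ and the entries of $\eta$ and $s$, select $n_Z$ elements whose classes form a transcendence basis of $R/\mathfrak p$. There are two cases.

- **Case A.** The class of $\tau$ is transcendental. We include $\tau$ in the selection and let $\Bbbk_0$ be an algebraic closure of $\mathbb C(\tau)$.
- **Case B.** The class of $\tau$ is a complex number. It is zero because $\tau\in\mathfrak m$. We let $\Bbbk_0=\mathbb C$.

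Denote the selected elements other than $\tau$ by $v_k$. Let $\Bbbk$ be the field of Hahn series in the $v_k$ over $\Bbbk_0$, with rational exponent vectors ordered lexicographically. This field is algebraically closed [19].

Take a valuation ring of $\mathcal F$ dominating $R_{\mathfrak p}$. The selected elements have algebraically independent residues. Hence, on the rational function field they generate over $F$, the valuation is the order in $\varepsilon$. The field $\mathcal F$ is a finite extension of this field. Every extension of such a valuation comes from an embedding into the algebraic closure of the completion [18, Chapter II, (8.1)]. By Puiseux's theorem, we obtain an embedding

$$\mathcal F\subset\Bbbk((\varepsilon^{1/h}))$$

for some integer $h\ge1$.

Write $O(1)$ for a series of nonnegative order in $\varepsilon$, and $o(1)$ for one of positive order. Every element of $R$ is $O(1)$, and it is $o(1)$ exactly when it lies in $\mathfrak p$.

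Let $\theta_k=v_k\,\partial/\partial v_k$. Let $\partial$ be the derivation $d/d\tau$ of $\Bbbk_0$ in Case A, and zero in Case B. These derivations act termwise on series and do not lower the order in $\varepsilon$. In characteristic zero, derivations extend uniquely to algebraic extensions. Hence $X=\partial+\sum_k(Xv_k/v_k)\theta_k$ on $\mathcal F$. By (4),

$$X=\partial+\sum_k\bigl(\beta_k(\tau)+O(1)\bigr)\theta_k,\qquad \beta_k\in F[\tau],\tag{5}$$

where $\beta_k=\alpha_j$ if $v_k=s_j$, and $\beta_k=0$ if $v_k$ is an entry of $\eta$.

*Step 3: Constant terms.* Let $\operatorname{CT}$ extract the coefficient of $v^0$. This map is linear over $\Bbbk_0((\varepsilon^{1/h}))$ and does not lower the order. For $f$ of order zero, let $\operatorname{lead}(f)$ be the smallest exponent vector in its $\varepsilon^0$-coefficient. Then

$$\operatorname{CT}(\theta_kf)=0\ \text{ for all }f,\qquad
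\operatorname{CT}\Bigl(\frac{\theta_kf}{f}\Bigr)=\operatorname{lead}_k(f)\ \text{ for }f\text{ of order zero}.\tag{6}$$

The first identity is immediate. For the second, factor

$$f=c\,v^{\operatorname{lead}(f)}(1+f_1)(1+f_2),$$

where $c\in\Bbbk_0$, the series $f_1\in\Bbbk$ has only lexicographically positive exponents, and $f_2=o(1)$. Both series $\log(1+f_i)$ exist, and the first identity applies to them.

*Step 4: Case B is impossible.* In this case $\tau=o(1)$, so $\theta_k\tau=o(1)$. Let $\hat\beta_k\in F[\tau]$ be an antiderivative of $\beta_k$. From (5),

$$1=X\tau=\sum_k\theta_k\bigl(\hat\beta_k(\tau)\bigr)+o(1).$$

Taking constant terms gives $1=o(1)$, a contradiction.

*Step 5: Case A is impossible.* Now $\operatorname{CT}$ is linear over $F[\tau]$, and an element of $F[\tau]$ is $O(1)$ exactly when it lies in $\mathcal O[\tau]$. Suppose that $f\in\mathcal F$ has order zero and that $Xf=\alpha f+O(1)$ with $\alpha\in F[\tau]$. Dividing by $f$ and using (5) and (6) gives

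$$\alpha\equiv\sum_k\operatorname{lead}_k(f)\,\beta_k\pmod{\mathcal O[\tau]}.\tag{7}$$

Thus $\operatorname{lead}(f)$ determines the coset of $\alpha$.

Relation (3) reads $ps=\ell g+\varepsilon\ell\eta$, so $\ell g\in\mathcal O[\tau]$. For each coset $\mathfrak a\in F[\tau]/\mathcal O[\tau]$, define

$$f_{\mathfrak a}=\sum_{j:\ \alpha_j\in\mathfrak a}p_js_j,$$

and subtract $\ell g$ from this sum when $\mathfrak a$ is the zero coset. Only finitely many $f_{\mathfrak a}$ are nonzero, each is $O(1)$, and $\sum_{\mathfrak a}f_{\mathfrak a}=o(1)$. By (4), $Xf_{\mathfrak a}=\alpha f_{\mathfrak a}+O(1)$ for every $\alpha\in\mathfrak a$.

The coset of $\alpha_1$ is nonzero. By item 3 of Lemma 4, the corresponding $f_{\mathfrak a}$ lies outside $\mathfrak m$, so it has order zero. The $\varepsilon^0$-coefficients of the $f_{\mathfrak a}$ sum to zero, so the smallest of their leading exponents must occur for two different cosets. This contradicts (7) and proves the theorem. ∎

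## VI. Proposed Criterion and Observer Design

### A. Outbreaks with equal outputs

A *colouring matrix* $\Pi\in\{0,1\}^{m\times k}$ has exactly one nonzero entry in each row. That entry specifies the colour of the class, and some colours may be unused. The *synchrony colouring* of an outbreak gives two classes the same colour exactly when their curves $s_i(t)/s_i(0)$ coincide. We write $(s_0,x_0)$ for the initial state and $S=\operatorname{diag}(s_0)$.

**Lemma 5.** Suppose that an outbreak satisfies $s(t)=S\Pi q(t)$ for some vector function $q$. If $HS\Pi=0$ and $Ce^{At}x_0\equiv0$, then $y\equiv0$. The converse holds when $\Pi$ is the synchrony colouring.

*Proof.* Assume $HS\Pi=0$. The residue at zero gives $C_sS\Pi=0$, and the value at infinity gives $C_uS\Pi=0$. It follows that $Ce^{At}GS\Pi\equiv0$. Since $u=-S\Pi\dot q$, variation of constants yields $y=Ce^{At}x_0$. This proves the first claim.

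For the converse, let $\chi(\lambda)=\lambda\det(\lambda I-A)$. Then $\chi H$ is a polynomial matrix, and

$$0=\chi(D)y=-(\chi HS\Pi)(D)\,Dq .$$

Theorem 2 gives $HS\Pi=0$. Hence $Ce^{At}x_0=y=0$. ∎

Consider now a second model, marked by tildes, with the same number of outputs. Its dimensions and parameters may differ from those of the first.

**Theorem 6.** Outbreaks of the two models have the same output if and only if there exist colouring matrices $\Pi,\tilde\Pi$ with the same number of columns, a rational matrix $Q(\lambda)$, and a vector function $b(t)$ such that

$$KS\Pi=\Pi Q,\qquad \tilde K\tilde S\tilde\Pi=\tilde\Pi Q,\qquad HS\Pi=\tilde H\tilde S\tilde\Pi,\tag{8}$$

$$Be^{At}x_0=\Pi b(t),\qquad \tilde Be^{\tilde At}\tilde x_0=\tilde\Pi b(t),\qquad Ce^{At}x_0=\tilde Ce^{\tilde At}\tilde x_0.\tag{9}$$

In that case, classes of the same colour, in either model, have the same curve $s_i(t)/s_i(0)$.

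*Proof.* The pair is an outbreak of the direct sum of the models, with output $y-\tilde y$. It therefore suffices to prove, for one model, that $y\equiv0$ if and only if

$$KS\Pi=\Pi Q,\qquad Be^{At}x_0=\Pi b,\qquad HS\Pi=0,\qquad Ce^{At}x_0\equiv0\tag{10}$$

for some $\Pi,Q,b$. We may discard unused colours.

Suppose $y\equiv0$, and take the synchrony colouring. Lemma 5 gives the last two equations. If $i$ and $j$ have the same colour, then $(B_i-B_j)x\equiv0$. Applying Lemma 5 to this output shows that rows $i$ and $j$ of $KS\Pi$ agree, as do those of $Be^{At}x_0$. This gives the first two equations.

Conversely, assume (10), and choose a class $i(c)$ of each colour $c$. Solve

$$\dot q_c=-q_cB_{i(c)}x,\qquad \dot x=Ax-GS\Pi\dot q,\qquad q(0)=\mathbf 1,\quad x(0)=x_0 .$$

Variation of constants and the first two equations of (10) show that $B_jx=B_{i(c)}x$ for every $j$ of colour $c$. Thus $(S\Pi q,x)$ solves (1), and by uniqueness it is the given outbreak. Lemma 5 now gives $y\equiv0$. ∎

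Equal outputs therefore always have a combinatorial explanation. The following consequence applies even when the network and the sensors are unknown.

**Corollary 6.1.** Suppose that $K$ and $\tilde K$ are irreducible and $Hs_0\neq0$. In every solution of (8) with $s_0,\tilde s_0>0$, the two colourings use the same colours. Hence two such outbreaks with equal outputs have the same set of curves $s_i(t)/s_i(0)$.

*Proof.* Some column of $HS\Pi=\tilde H\tilde S\tilde\Pi$ is nonzero, so its colour occurs in both models. Suppose that the colour $c$ of class $i$ occurs in both, and let $j$ be a class of colour $c'$ with $K_{ij}\ne0$. Positivity gives $Q_{cc'}\neq0$. The second equation of (8) then forces $c'$ to occur in the second model. By irreducibility, every colour of the first model occurs in the second. The reverse inclusion follows in the same way. ∎

### B. Existence of an observer

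From now on, assume that no row of $K$ is zero, so each class can be infected by some class. Our criterion is the following.

> **Condition (C).** Whenever $s_0,\tilde s_0>0$ satisfy (8) with $\tilde K=K$ and $\tilde H=H$ for some $\Pi,\tilde\Pi,Q$, we have $s_0=\tilde s_0$.

At most $2m$ colours are needed, and for fixed colourings the equations are linear in $(s_0,\tilde s_0,Q)$. The proposed observer is

$$\dot z_i=-\mu_iz_i+y,\quad z_i(0)=0\quad(i=1,\dots,2(m+n)+2),\qquad \hat\xi=\psi(z,t).\tag{11}$$

Here $\psi(z,t)$ is the state at time $t$ of an outbreak whose filter values at that time equal $z$. If there is no such outbreak, $\psi$ is arbitrary. If there are several, we choose one whose $\|x(0)\|$ is within one of the infimum.

**Theorem 7.** For model (1) with no zero row in $K$, the following are equivalent:

1. An observer exists.
2. The model is detectable.
3. Condition (C) holds.
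4. For almost every choice of positive rates $\mu_i$, along every outbreak, (11) gives $\hat s(t)=s(t)$ for all $t>0$ and $\hat x(t)-x(t)\to0$ exponentially.

Moreover, the model is observable if and only if (C) holds and the pair $\bigl(A,\left[\begin{smallmatrix}B\\C\end{smallmatrix}\right]\bigr)$ is observable. In that case, the observer in item 4 gives $\hat\xi(t)=\xi(t)$ for all $t>0$.

*Proof.* The implications 4 ⇒ 1 ⇒ 2 are immediate.

*2 ⇒ 3.* Let $s_0,\tilde s_0>0$ satisfy (8). For $\delta>0$, consider the initial states

$$(\delta s_0,\ \delta^2Gs_0),\qquad(\delta\tilde s_0,\ \delta^2G\tilde s_0).$$

They generate outbreaks, because $x(t)\ge e^{At}x(0)$ and no row of $K$ is zero. They satisfy (8) with $Q$ replaced by $\delta Q$. Multiplying (8) by $\mathbf 1$ gives

$$Ks_0=\Pi Q\mathbf 1,\qquad K\tilde s_0=\tilde\Pi Q\mathbf 1,\qquad Hs_0=H\tilde s_0 .$$

Separate the three terms of $H$ as in Lemma 5 and invert the Laplace transforms. This gives (9), so the outputs coincide.

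For small $\delta$, comparison with the Hurwitz matrix $A+\delta GSB$ gives $\int_0^\infty x=O(\delta^2)$, and likewise for $\tilde x$. The limiting susceptible vectors are thus $\delta s_0+O(\delta^3)$ and $\delta\tilde s_0+O(\delta^3)$. Detectability makes them equal. Letting $\delta\to0$ gives $s_0=\tilde s_0$.

*3 ⇒ 4.* Take two outbreaks with equal outputs. Applying Theorem 6 and (C) to all their time shifts gives $s\equiv\tilde s$, and hence $u\equiv\tilde u$. The difference $e=x-\tilde x$ therefore satisfies

$$\dot e=Ae,\qquad Be\equiv0,\qquad Ce\equiv0.\tag{12}$$

It remains to show that $z(t)$ determines the output. Let $\Omega\subset\mathbb R^{2(m+n)+1}$ be the open set of $(t,\xi_0,\tilde\xi_0)$ such that $t>0$, both solutions exist on $[0,t]$, and their outputs differ there. At each point of $\Omega$,

$$\Delta(\mu)=\int_0^te^{-\mu(t-t')}\bigl(y(t')-\tilde y(t')\bigr)\,dt'$$

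is a nonzero entire function of $\mu$. Each real zero of $\Delta$ is a simple zero of some component or of one of its derivatives. By the implicit function theorem, these zeros lie on countably many smooth graphs over open subsets of $\Omega$.

Consider the tuples $(\mu_i)$ whose entries are all zeros of $\Delta$ at one point of $\Omega$. They lie in countably many smooth images of sets of dimension $2(m+n)+1$, so they form a null set in $\mathbb R^{2(m+n)+2}$. For every other tuple, the outbreak selected by $\psi$ has the true output. Its initial infected state has norm at most $\|x_0\|+1$, so (12) proves item 4.

Finally, if the stated pair is observable, (12) forces $e=0$. If it is not, take $x_0>0$ and add a small nonzero unobservable vector. This gives a different outbreak with the same output. Since observability implies detectability, and hence (C), the last assertions follow. ∎

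The reconstruction is also stable under noise on compact sets of outbreaks.

**Corollary 7.1.** Suppose that the model is observable, and choose the $\mu_i$ as in item 4. Fix $t_1>0$ and a compact semialgebraic set $\mathcal X$ of initial states of outbreaks. Let the true initial state lie in $\mathcal X$, and let the measurement noise be bounded by $\delta$ on $[0,t_1]$. Choose $\hat\xi(0)\in\mathcal X$ to fit $z(t_1)$ in least squares, and propagate it by (1). Then

$$\sup_{t\ge0}\|\hat\xi(t)-\xi(t)\|\le c\,\delta^\kappa,$$

where $c,\kappa>0$ do not depend on the initial state or the noise.

*Proof.* The noise-free map $\Theta:\xi_0\mapsto z(t_1)$ is analytic near $\mathcal X$ and injective on $\mathcal X$. The Łojasiewicz inequality [20, Theorem 6.4] gives

$$\|\xi_0-\tilde\xi_0\|\le c_1\|\Theta(\xi_0)-\Theta(\tilde\xi_0)\|^\kappa\quad\text{on }\mathcal X\times\mathcal X .$$

The least-squares choice makes the difference of the two $\Theta$-values $O(\delta)$. By Lemma 1, complex solutions starting near any point of $\mathcal X$ are uniformly bounded for $t\ge0$. Cauchy's estimates and compactness then show that the flow is Lipschitz on $\mathcal X$, uniformly in $t$. ∎

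### C. Explicit forms of the criterion

**Corollary 7.2.** Assume that no row of $K$ is zero.

**(a)** If $m=1$, an observer exists if and only if $H\ne0$.

**(b)** Consider networked SIR with pairwise distinct $\gamma_i$ and $y=Cx$. Call a node measured if its column in $C$ is nonzero. An observer exists if and only if every node is measured or has a transmission path to a measured node.

**(c)** Suppose that all nodes have the same disease stages, so that $K(\lambda)=k(\lambda)W$ for a nonzero scalar function $k$. Let $W$ carry positive weights on a fixed strongly connected digraph with all self-loops. For almost every choice of weights, an observer exists for every output satisfying $Hs_0\ne0$ for all $s_0>0$. In particular, the incidence at any one node suffices.

*Proof.* (a) Equation (8) implies $Hs_0=H\tilde s_0$, which proves sufficiency. If $H=0$, any $s_0,\tilde s_0$ satisfy (8) when the two classes receive different colours.

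(b) Given a solution of (8), call node $j$ *fixed* if $\Pi_j=\tilde\Pi_j$ and $s_{0j}=\tilde s_{0j}$. The residue at $-\gamma_j$ of the third equation shows that measured nodes are fixed. If $i$ is fixed, then $K_iS\Pi=K_i\tilde S\tilde\Pi$. The same residue argument then fixes every $j$ with $B_{ij}>0$. This proves sufficiency. Conversely, the initial susceptible population of a node with no path to a measured node can be changed without affecting $y$. Then (C) fails by Theorem 6.

(c) Outside a proper algebraic set of weights, the following properties hold:

- Every principal submatrix $W_{cc}$ is invertible.
- If $c,d$ are disjoint node sets with $|d|\ge2$ and $W_{dc}\ne0$, then $W_{dc}W_{cc}^{-1}\mathbf 1$ is not a multiple of $\mathbf 1$.
- The ratios $W_{ij}/W_{jj}$ are distinct over the edges with $i\ne j$.

For the second property, the diagonal case shows that $W_{cc}^{-1}\mathbf 1$ generically has no zero entry. Changing one weight of $W_{dc}$ then changes exactly one entry of the product.

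Take a solution of (8). By Corollary 6.1, both colourings use the same colours. If there is only one colour, then $Ws_0=W\tilde s_0$, so $s_0=\tilde s_0$.

Otherwise, each colour class $d$ receives an edge from another colour class $c$. By (8), the restriction of $s_0$ to $c$ is a nonzero multiple of $W_{cc}^{-1}\mathbf 1$, and $W_{dc}$ maps it to a multiple of $\mathbf 1$. Hence $|d|=1$. The same holds for the second colouring.

The colourings thus differ by a permutation of the nodes, which by (8) preserves the ratios $W_{ij}/W_{jj}$. It must be the identity. The diagonal entries of (8) then give $s_0=\tilde s_0$. ∎

### D. Complexity of the criterion

**Theorem 8.** For models (1) with rational matrices and no zero row in $K$, deciding whether an observer exists is coNP-complete.

*Proof.* A failure of (C) is certified by two colourings. Once they are given and $Q$ is eliminated, (8) is a homogeneous linear system in $(s_0,\tilde s_0)$. Its coefficients come from $C_s$, $C_u$, $BA^jG$, and $CA^jG$ with $j<n$. Linear programming decides whether it has a positive solution with $s_0\ne\tilde s_0$. Thus the problem is in coNP.

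For hardness, take a 3-CNF formula in variables $1,\dots,v$, with three distinct variables per clause. Encode the truth values by $1$ and $2$. Introduce source classes $0,\dots,v$ and a sink class $*$. Add a sink class $(c,a)$ for each clause $c$ and each satisfying assignment $a$ of its three variables. Sinks infect nobody.

Choose distinct positive integers $\rho(c,a,j)$ for $j\in c$. For each of these rates $\rho$ and each source $i$, introduce a compartment $\dot x_{i\rho}=-\rho x_{i\rho}+u_i$. The sources and $*$ have force of infection $f_*=2\sum_\rho x_{0\rho}$. The sink $(c,a)$ has force of infection

$$f_*+\sum_{j\in c}\bigl(x_{j,\rho(c,a,j)}-a_j\,x_{0,\rho(c,a,j)}\bigr),$$

whose coefficients are nonnegative. The outputs are $u_0,\dots,u_v$ and, for each clause, $u_*+\sum_au_{(c,a)}$.

In the rest of this proof, $s$ and $\tilde s$ denote initial susceptible vectors. Call $K_i(\lambda)s$ the *type* of class $i$; it depends only on the source entries of $s$. The sink $(c,a)$ has the type of $*$ exactly when $s_j=a_js_0$ for all $j\in c$, and we then call it *matched*. Each clause has at most one matched sink. Because the rates are distinct, an unmatched sink shares its type with no other class.

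Suppose that (8) holds with $s\ne\tilde s$. The source outputs force the source entries to agree, so each class has the same type in both states. Colour determines type, since types are row sums of $Q$. Sum the columns of the third equation of (8) over the colours of each type. This shows that the entries of unmatched sinks agree, and that

$$s_*-\tilde s_*+\sum_{a\text{ matched}}\bigl(s_{(c,a)}-\tilde s_{(c,a)}\bigr)=0\quad\text{for every clause }c .$$

If $s_*=\tilde s_*$, all entries would agree. Hence $s_*\ne\tilde s_*$, and every clause has a matched sink. The ratios $s_j/s_0$ then satisfy the formula.

Conversely, given a satisfying assignment, let $s_0=1$, let $s_j$ be the encoded truth values, and give every sink the entry $1$. Form $\tilde s$ by adding $1/2$ at $*$ and subtracting $1/2$ at each matched sink. Colour both states by type. All sources then have one colour, so the only nonzero column of $KS\Pi$ is $Ks=K\tilde s$. Each clause output has the same sum over each colour in both states. Thus (8) holds.

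An observer therefore exists exactly when the formula is unsatisfiable. ∎

## VII. Examples

The SIDARTHE model [4] has one susceptible class and five infected compartments. With positive rates, each compartment is reachable from a new infection. By Corollary 7.2(a), measuring any one of them, or only the rate of deaths, is enough for an observer. Along every outbreak, it recovers the susceptible population exactly and all infected compartments at least asymptotically.

For a network example, take networked SIR with all healing rates equal to one and

$$B=\begin{bmatrix}2&2&2\\1&3&3\\3&1&1\end{bmatrix},\qquad y=x_1+x_2+x_3 .$$

If $s_1(0)\ne s_2(0)+s_3(0)$, the entries of $Bs(0)$ are distinct, so (8) requires three colours. The six ratios $B_{ij}/B_{jj}$ with $i\neq j$ are also distinct. The argument of Corollary 7.2(c) shows that $y$ determines $s(0)$.

However, $s_0=(4,2,2)^{\mathsf T}/8$ and $\tilde s_0=(4,1,3)^{\mathsf T}/8$ satisfy (8) with one colour. Thus no observer converges along all outbreaks, although the output determines the susceptible populations for almost every initial state. A test at generic states cannot reveal this obstruction.

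## VIII. Conclusion

For the single-outbreak models (1), we characterized all pairs of outbreaks with equal outputs. When each class can be infected by some class, observer existence is equivalent to detectability and to the finite condition (C). Detectability then already permits exact recovery of the susceptible populations. The condition is coNP-complete in general and explicit in several standard cases.

The results do not cover SIS dynamics or vaccination, including the SIDARTHE-V example of [1], because the proof uses the continuum of final states. The filters in (11) must start at zero, and we have not shown that $\psi$ can be evaluated efficiently. Efficient inversion in the cases of Corollary 7.2 and an exact criterion for models with waning immunity remain open.
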